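# The memory needed to reach the entropy rate of a quantized stationary Gaussian process

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ideal lossless coder that predicts each symbol from the previous $n$ exceeds the entropy rate by an amount $\delta_n$. We determine when this excess decays quickly for a uniformly quantized stationary Gaussian process that has a spectral density. At every quantization step, $\delta_n$ decays exponentially if and only if the spectral density is real analytic, and faster than every power if and only if it is infinitely differentiable. Spectral zeros, which rule out exponential decay before quantization, are no obstruction. For a moving average of order $L$ with standard deviation $\sigma$, quantized with step $\Delta$, the decay length is at most polynomial in $L$ and $\sigma/\Delta$, whatever the taps. For a fixed moving average and step, a deterministic algorithm then encloses the rate in an interval of length $\varepsilon$ using a number of operations polynomial in $1/\varepsilon$. A randomized algorithm reaches accuracy $\varepsilon$ for all moving averages at a cost of $\varepsilon^{-2}$ times a polynomial in $L$, $\sigma/\Delta$ and $\log(1/\varepsilon)$.

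## 1 Introduction

How much of a digitized noisy signal must a coder remember in order to compress it as far as possible? The limit on lossless compression is the entropy rate, which is defined through the infinite past. Every coder, and every computation of the rate, works with a finite past, so the cost of this truncation matters for both.

Let $\{X_t\}_{t\in\mathbb Z}$ be a real, centered, stationary Gaussian process with variance $\sigma^2>0$, autocovariance $\gamma_k$ and spectral density $S$. For a step $\Delta>0$ put
$$Y_t=Q(X_t),\qquad Q(x)=\operatorname{round}(x/\Delta),\qquad R=1+\sigma/\Delta .$$
Entropies are in nats. The conditional entropies $H_n=H(Y_{n+1}\mid Y_1^n)$ decrease to the entropy rate $\bar H=H(Y_0\mid Y_{<0})$. Our subject is the excess
$$\delta_n=H_n-\bar H .$$

Magland [1] recently gave two ways to evaluate $\bar H$. One is an approximation that replaces $S$ by $S+\Delta^2/12$ in the Kolmogorov–Szegő formula. The other is a particle filter. He notes that neither certifies the rate from below, that the particle filter can collapse under strong smoothing, and that it cannot be run on a bandlimited process. The difficult cases are those in which $S$ vanishes or nearly vanishes. For the unquantized process these are also the cases in which the remote past matters most.

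We show that after quantization the remote past is forgotten exponentially fast, wherever the zeros lie. Write $\|\cdot\|$ for total variation distance, normalized to be at most one, and let
$$\beta(A,B\mid C)=\mathbb E\,\big\|P(B\in\cdot\mid A,C)-P(B\in\cdot\mid C)\big\| .$$
This is the distance between the law of $(A,B,C)$ and its version in which $A$ and $B$ are conditionally independent given $C$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $X_t=\sum_{j\ge0}h_jW_{t-j}$, with $W_t$ i.i.d. standard Gaussian, and suppose that for some $L\ge1$*
$$|h_j|\le\sigma e^{1-j/L}\qquad(j\ge0). \tag{1}$$
*Put $\xi=CL^4R^2\log^5(2LR)$ and $\underline H_n=H(Y_{n+1}\mid Y_1^n,W_{\le0})$. Then for every $\Delta>0$ and $n\ge0$,*
$$\beta(W_{\le0},Y_{>n}\mid Y_1^n)\le6e^{-n/\xi},$$
*and*
$$\boxed{\;\underline H_n\le\bar H\le H_n\le\underline H_n+7\sqrt R\,e^{-n/\xi}.\;}$$

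Every filter with taps $h_0,\dots,h_L$ satisfies (1). No invertibility, minimum-phase property or lower bound on the prediction error is needed. Section 2 shows that $\xi$ must grow at least like $LR/\log R$, so polynomial dependence on both parameters cannot be avoided.

The second result identifies all the spectra for which convergence is fast. We identify $S$ with any periodic function equal to it almost everywhere.

**Theorem 2.** *Let $S$ be any spectral density with $\sigma>0$, and let $\Delta>0$.*

1. *$\delta_n=O(e^{-cn})$ for some $c>0$ if and only if $S$ is real analytic.*
2. *$\delta_n=O(n^{-p})$ for every $p$ if and only if $S$ is infinitely differentiable.*

Part 2 includes bandlimited processes with smooth spectra, although these are perfectly predictable before quantization.

The third result concerns computation. We count real arithmetic, comparisons, evaluation of elementary functions and of the normal distribution function, and random draws as single operations.

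**Theorem 3.** *Let $X$ be a moving average with given taps $h_0,\dots,h_L$, and let $0<\varepsilon<1/2$.*

1. *For fixed taps and step, a deterministic algorithm returns an interval of length $\varepsilon$ containing $\bar H$ in $\varepsilon^{-O(1)}$ operations. The exponent depends on the taps and the step.*
2. *A randomized algorithm returns a number within $\varepsilon$ of $\bar H$, with probability at least $3/4$, in $\varepsilon^{-2}\operatorname{poly}(L,R,\log(1/\varepsilon))$ operations. The polynomial does not depend on the taps.*

For unquantized processes, the analogue of $\delta_n$ belongs to classical prediction theory [2, 3]. For quantized processes, Geiger and Koch [4] found the leading behavior of $\bar H$ as $\Delta\to0$, Marco and Neuhoff [5] found that of $H_1$ at high sampling rates, and Tamir [6] gave spectral upper bounds on $\bar H$. These results do not control $\delta_n$. For a moving average of order $L$, finite dependence gives
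$$\sum_n\delta_n=I(Y_{\le0};Y_{>0})\le LH(Y_0),$$
hence $\delta_n\le LH(Y_0)/(n+1)$. This is the order of the transient noted in [1], and we know of no better earlier bound valid for all moving averages.

The closest prior work is on hidden Markov models. The bounds $\underline H_n\le\bar H\le H_n$ are those of Birch [7], who proved exponential convergence for functions of finite chains with positive transitions. General theorems on filter stability assume uniformly mixing transitions [8] or observations with a positive density [9]. A quantized moving average has neither, and Kaijser [10] showed that noiseless observations can destroy stability. Whiteley [11] used log-concave likelihoods to prove Wasserstein contraction for filters of diffusions with affine drift. We also use log-concavity, but in a different way, since only one coordinate of our state receives fresh noise at each step. Gaussian comparison formulas [12, 13] bound the unconditional dependence between threshold events. They do not address conditioning on the intervening symbols, which is the whole difficulty for a moving average.

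Several ingredients of the proof are established tools: Talagrand's transport inequality [14, 15], Nummelin's splitting [16], regeneration times that look into the future [17], and the exchange of parts of two independent configurations [18]. The main new step applies the transport inequality to the whole conditional path. It locates a short window in which the initial state has been forgotten, at a distance that is polynomial in the state dimension.

Section 2 recalls the classical criterion and shows for how long it remains accurate. Section 3 proves forgetting over one block, and Section 4 deduces Theorem 1. Section 5 proves Theorem 2, Section 6 gives the algorithms, and Section 7 discusses limitations. From now on we rescale so that $\sigma=1$.

## 2 The classical criterion and its failure

Let $v_n$ be the variance of $X_0$ given its $n$ predecessors. The unquantized counterpart of $\delta_n$ is $\frac12\log(v_n/v_\infty)$. Grenander and Rosenblatt [2] showed that it decays exponentially exactly when $S$ is analytic and has no zeros. For the first difference $(W_t-W_{t-1})/\sqrt2$ we have $v_n=(n+2)/(2n+2)$, so the excess is of order $1/n$. For a bandlimited process it is infinite.

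By Theorem 2, the condition on zeros disappears at every positive step. This is what the noise floor $S+\Delta^2/12$ of [1] would suggest. The slow classical decay does, however, persist over a long initial range.

**Proposition 4.** *For $X_t=(W_t-W_{t-L})/\sqrt2$ and $\Delta\le1$,*
$$\delta_n\ge\frac1{2(n/L+2)}-C\Delta,$$
*with $C$ absolute.*

*Proof.* The process interleaves $L$ independent first differences, so it suffices to take $L=1$. Differential entropy within a cell is at most $\log\Delta$. Therefore
$$H_n\ge H(Y_0\mid X_{-n}^{-1})\ge\tfrac12\log(2\pi e\,v_n/\Delta^2).$$

To bound $\bar H$ from above, write $\Delta Y_t=cX_t+V_t$, where $c=\mathbb E[\Delta Y_0X_0]$. Then $|c-1|\le\Delta/2$ and $\mathbb EV_t^2\le\Delta^2/4$. The process $V$ is centered, 1-dependent and uncorrelated with $X$. With $\theta=1-\Delta$,
$$\operatorname{Var}\sum_{k\ge0}\theta^kX_{-k}=\frac1{2-\Delta},\qquad \operatorname{Var}\sum_{k\ge0}\theta^kV_{-k}\le\frac{3\Delta^2}{4(1-\theta^2)}\le\Delta .$$
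The integer $D=Y_0+\operatorname{round}(\sum_{k\ge1}\theta^kY_{-k})$ thus satisfies $\Delta^2(\mathbb ED^2+1/12)\le\frac12+C\Delta$. Adding an independent uniform variable to $D$ and using the Gaussian maximum-entropy bound gives
$$\bar H\le H(D)\le\tfrac12\log\big(2\pi e(\tfrac12+C\Delta)/\Delta^2\big).$$
Subtract, and use $\log\frac{n+2}{n+1}\ge\frac1{n+2}$. ∎

For small $\Delta$, therefore, $\delta_n\ge c/R$ up to $n=cLR$. Any $\xi$ for which Theorem 1 holds must be at least $cLR/\log R$ when $R$ is large.

## 3 Forgetting over one block

In Sections 3 and 4, constants denoted by $C$ are absolute.

### 3.1 Three elementary estimates

Let $\Theta=\Delta(\mathbb Z+\frac12)$ be the set of thresholds. The *margin* of a real number is its distance from $\Theta$. A unimodal density sums, over any translate of $\Theta$, to at most its maximum plus $1/\Delta$. Hence a Gaussian variable $Z$ with standard deviation at least $1/2$ satisfies
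$$P(\operatorname{margin}Z\le\epsilon)\le2R\epsilon,\qquad P\big(Q(Z)\ne Q(Z')\big)\le2R\epsilon+\epsilon^{-2}\,\mathbb E(Z-Z')^2 \tag{2}$$
for every $\epsilon>0$ and every random variable $Z'$.

Next, an integer variable $D$ with $x=\mathbb E|D|$ satisfies
$$H(D)\le\log(1+x)+x\log(1+1/x)+\min(x,1)\log2\le3\sqrt x. \tag{3}$$
The first two terms are the entropy of the geometric law with mean $x$, and the third accounts for the sign. Suppose that $\mathbb E(Z-Z')^2\le d^2$ and $Rd\le1$. Taking $\epsilon=(d^2/R)^{1/3}$ in (2) gives $\mathbb E|Q(Z)-Q(Z')|\le4(Rd)^{2/3}$, so
$$H\big(Q(Z)-Q(Z')\big)\le6(Rd)^{1/3}. \tag{4}$$

Finally, for two laws $P,P'$ of a triple,
$$|\beta_P(A,B\mid C)-\beta_{P'}(A,B\mid C)|\le4\|P-P'\|. \tag{5}$$
Indeed, the conditionally independent versions differ by at most $\|P-P'\|$ through the law of $(A,C)$, and by at most $2\|P-P'\|$ through the kernel from $C$ to $B$.

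### 3.2 The transport step

For the rest of this section the filter has taps $g_0,\dots,g_m$, with $m\ge1$ and Euclidean norm between $1/2$ and $1$. Fix $\ell\ge3m$ and write
$$W=(W_{1-m},\dots,W_{2\ell}),\qquad Y_t=Q\Big(\sum_{j=0}^mg_jW_{t-j}\Big),\qquad Y=Y_1^{2\ell}.$$
The state at time $t$ is $u_t=(W_{t-m+1},\dots,W_t)$.

Given $Y$, the vector $W$ is a standard Gaussian restricted to a convex polyhedron. This has two consequences. First, the innovations before and after $u_t$ are conditionally independent given $(Y,u_t)$, because no constraint involves both groups. Second, the conditional law $\mu$ satisfies Talagrand's inequality [14, 15]: every law $\nu$ can be coupled to $\mu$ with mean squared Euclidean distance at most $2D(\nu\|\mu)$.

**Lemma 5.** *Both $\beta(u_0,u_\ell\mid Y)$ and $\beta(u_{2\ell},u_\ell\mid Y)$ are at most*
$$C\Big(\frac{m^4R^2\log\ell}{\ell}\Big)^{1/3}.$$

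*Proof.* Reversing the innovations and the taps exchanges the two quantities, so we treat the first.

We begin by blurring the initial state. Let $u'=\sqrt{1-\ell^{-2}}\,u_0+\ell^{-1}Z$, with $Z$ an independent standard Gaussian vector. Since $Y$ is a function of $W$,
$$I(u';W\mid Y)\le I(u';W)=m\log\ell .$$
Apply Talagrand's inequality conditionally on $(Y,u')$. It gives a vector $W^*$ whose law given $(Y,u')$ is the law of $W$ given $Y$ alone, with
$$\mathbb E|W-W^*|^2\le2m\log\ell .$$
The interval $[1,\ell]$ contains at least $\ell/(6m)$ disjoint windows of length $3m$. In one of them, which we now fix, the mean squared distance is at most $12m^2\ell^{-1}\log\ell$. Write the three consecutive states in that window as $(p,q,r)$ for $W$ and as $(p^*,q^*,r^*)$ for $W^*$.

We next convert this closeness into closeness in total variation. Given $Y$, $u'$ and the innovations outside $q$, the law of $q$ is $\mathsf N_{\mathcal P}$, the standard Gaussian restricted to a polyhedron $\mathcal P$. This polyhedron is defined by the $2m$ constraints involving $q$ and depends only on $(p,r,Y)$. Define $\mathcal P^*$ from $(p^*,r^*,Y)$ in the same way. Then
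$$\|\mathsf N_{\mathcal P}-\mathsf N_{\mathcal P^*}\|\le\mathsf N_{\mathcal P}(\mathcal P\setminus\mathcal P^*)+\mathsf N_{\mathcal P^*}(\mathcal P^*\setminus\mathcal P).$$
If $|(p,r)-(p^*,r^*)|\le\epsilon$, then at every point of $\mathcal P\setminus\mathcal P^*$ one of the $2m$ filter outputs has margin at most $\epsilon$. The expected $\mathsf N_{\mathcal P}$-measure of the points with this margin property is its unconditional probability, which is at most $4mR\epsilon$ by (2). The same applies to $\mathcal P^*$, since $(W^*,Y)$ has the law of $(W,Y)$. By convexity of total variation and Markov's inequality,
$$\beta(u',q\mid Y)\le8mR\epsilon+\frac{12m^2\log\ell}{\ell\epsilon^2}.$$
Given $(Y,q)$, the state $u_\ell$ is independent of $u'$. The same bound therefore holds for $\beta(u',u_\ell\mid Y)$.

It remains to remove the blur. Let $Y'$ be the output obtained by substituting $u'$ for $u_0$. Then $(u',u_\ell,Y')$ has the law of $(u_0,u_\ell,Y)$. Only $m$ outputs are affected, and (2) gives
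$$P(Y\ne Y')\le m\big(2R\epsilon+2\ell^{-2}\epsilon^{-2}\big).$$
Now use (5) and take $\epsilon^3=m\log\ell/(\ell R)$. ∎

### 3.3 From approximate to exact independence

Let $G$ be the event that all coordinates of $W$ have modulus at most $M$ and all $2\ell$ filter outputs have margin at least $\eta$. The numbers $M$ and $\eta$ will be chosen later.

**Lemma 6.** *Let $0<\kappa<1/13$. Suppose that $P(G^c)$ and both coefficients in Lemma 5 are at most $\kappa^2$. Then there is an event $E\subset G$, depending on $W$ and on one independent uniform variable $U$, such that $P(E)\ge1-13\kappa$ and*
$$P(E,\;Y=y\mid u_0=a,\;u_{2\ell}=b)=\phi_y(a)\psi_y(b) \tag{6}$$
*for some nonnegative functions $\phi_y,\psi_y$.*

*Proof.* Let $\nu=P(\cdot\mid Y=y,G)$, and write $a,u,b$ for $u_0,u_\ell,u_{2\ell}$. Each condition defining $G$ involves only one side of $u$, so $a$ and $b$ remain conditionally independent given $u$.

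Let $p_a$ and $q_b$ be the densities of $\nu(du\mid a)$ and $\nu(du\mid b)$ with respect to $\nu(du)$. Let $d_y(a)$ and $d'_y(b)$ be the distances of these two laws from $\nu(du)$. The density of $(a,b)$ with respect to the product of its marginals is
$$\int p_aq_b\,d\nu\ge\int\big(1-(1-p_a)_+-(1-q_b)_+\big)\,d\nu=1-d_y(a)-d'_y(b).$$
This is at least $(1-2\kappa)\mathbf 1\{d_y(a)\le\kappa\}\mathbf 1\{d'_y(b)\le\kappa\}$ wherever the latter is nonzero.

Consequently the kernel $K_y(a,b)=P(G,Y=y\mid a,b)$ dominates a product $\phi_y(a)\psi_y(b)$ whose Gaussian integral is
$$P(G,Y=y)\,(1-2\kappa)\,\nu(d_y\le\kappa)\,\nu(d'_y\le\kappa).$$
By (5), both $d_Y$ and $d'_Y$ have mean at most $5\kappa^2$ given $G$. The sum of these integrals over $y$ is therefore at least $(1-\kappa^2)(1-2\kappa)(1-10\kappa)\ge1-13\kappa$. Take
$$E=G\cap\{U\le\phi_Y(a)\psi_Y(b)/K_Y(a,b)\}.\qquad∎$$

## 4 The exponential bound

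We now prove Theorem 1. The plan is to find blocks across which the conditional law factorizes exactly, even though the filter may have infinite length.

### 4.1 Regenerating blocks

Fix $\epsilon_0=e^{-16}$ and $\kappa=\epsilon_0/13$. Set
$$m=\lceil C_2L\log(2LR)\rceil,\qquad \ell=\lceil C_1m^4R^2\log(2mR)\rceil,\qquad N=2\ell+m,\qquad \eta_j=12LNe^{-j/(2L)} .$$
First choose $C_1$ so that the bound in Lemma 5 is at most $\kappa^2$ for all $m$ and $R$. Then $N$ is bounded by a fixed power of $C_2LR$, whereas $e^{-m/(2L)}\le(2LR)^{-C_2/2}$. Taking $C_2$ large therefore makes
$$1/N,\qquad NR\eta_m,\qquad e^{-m/(2L)} \tag{7}$$
smaller than any prescribed absolute constant. It also ensures that $(h_0,\dots,h_m)$ has norm at least $1/2$. With these choices $N\le CL^4R^2\log^5(2LR)$.

Write $X_t^{[j]}=\sum_{i=0}^jh_iW_{t-i}$, and call this partial sum *safe* if its margin is at least $\eta_j$. By (1),
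$$|W_{t-i}|\le Ne^{i/(2L)}\ \text{ for all }i>j\quad\Longrightarrow\quad\sum_{i>j}|h_iW_{t-i}|\le2eLNe^{-j/(2L)}<\eta_j/2. \tag{8}$$
If the hypothesis of (8) holds and $X_t^{[j]}$ is safe, then $Y_t=Q(X_t^{[j]})$. Moreover $X_t^{[j']}$ is then safe for every $j'\ge j+m$, because $\eta_{j+m}\le\eta_j/2$.

Block $k$ consists of the indices in $((k-1)N,kN]$ and carries an independent uniform variable $U_k$. Put $s_k=(k-1)N+m$. We say that block $k$ *regenerates*, and call this event $A_k$, if the following three events occur.

- $A_k^-$: $\;|W_{(k-1)N-i}|\le Ne^{i/(2L)}$ for all $i\ge0$.
- $A_k^0$: the event $E$ of Lemma 6 occurs in block $k$, for the taps $h_0,\dots,h_m$, with $M=N$ and $\eta=\eta_m$.
- $A_k^+$: $\;X^{[m+i]}_{kN+1+i}$ is safe for all $i\ge0$.

Lemma 6 applies because $P(G^c)\le1/N+2NR\eta_m\le\kappa^2$. Define the left and right data of block $k$ by
$$\omega^-=(W_{\le s_k},U_{<k}),\qquad\omega^+=W_{>kN-m}.$$
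They are independent under the unconditioned law, and $A_k^\pm$ depends only on $\omega^\pm$.

**Lemma 7.** *Let $1\le k\le n/N$.*

1. *On $A_k$, the symbols $Y_{>kN}$ are determined by $\omega^+$.*
2. *Given $A_k$ and $Y_1^n=y$, the data $\omega^-$ and $\omega^+$ are independent.*
3. *On $A_k$, whether $A_{k'}$ occurs is determined by $\omega^-$, for every $k'<k$.*

*Proof.* On $A_k$, the hypothesis of (8) holds for $s_k<t\le kN$ with $j=m$, and for $t=kN+1+i$ with $j=m+i$. All these partial sums are safe, so they determine the corresponding symbols. Those with $t>kN$ involve only $\omega^+$, which proves part 1.

The event $A_k\cap\{Y_1^n=y\}$ is thus the intersection of three events. The first is $A_k^-$ together with the constraints at times $t\le s_k$, and depends on $\omega^-$. The second is $A_k^+$ together with the constraints on the partial sums at times $t>kN$, and depends on $\omega^+$. The third is $A_k^0$ together with $Q(X_t^{[m]})=y_t$ for $s_k<t\le kN$. By (6), the probability of the third given $(\omega^-,\omega^+)$ is a function of $\omega^-$ times a function of $\omega^+$. This proves part 2.

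For part 3, the only conditions in $A_{k'}$ that do not depend on $\omega^-$ alone are those of $A_{k'}^+$ at times $t>s_k$. Each concerns a partial sum with at least $m$ more taps than the safe partial sum used above at the same time. By the remark after (8), these conditions hold automatically on $A_k$. ∎

### 4.2 Most blocks regenerate

**Lemma 8.** *The probability that at least half of the blocks $1,\dots,K$ fail to regenerate is at most $e^{-K}$.*

*Proof.* We assign an event $D_J$ to each finite interval $J$ of blocks. For $J=\{k\}$, let $D_J$ be the failure of $A_k^0$. For $J=[k,k+r]$ with $r\ge1$, let $D_J$ be the event that $A_{k+r}^-$ is violated at an index in block $k$, or that $A_k^+$ is violated at a time in block $k+r$. The event $D_J$ depends only on the variables in the blocks of $J$.

For $r\ge1$, Chebyshev's inequality and (2) give
$$P(D_J)\le\sum_{i\ge(r-1)N}\big(N^{-2}e^{-i/L}+2R\eta_{m+i}\big)\le\big(2LN^{-2}+6LR\eta_m\big)e^{-(r-1)N/(2L)} .$$
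By (7) and Lemma 6, $P(D_J)\le\epsilon_0^{|J|}$ for every $J$.

Each failing block is an endpoint of an interval $J$ for which $D_J$ occurs. Choose one such interval for each failing block in $[1,K]$ and pass to a minimal subcover. Alternate intervals of that subcover are disjoint. So if $K/2$ blocks fail, there is a disjoint family of total length at least $K/4$ all of whose events occur. These events are independent.

At most $2K$ intervals of each length have an endpoint in $[1,K]$. A union bound over families therefore gives probability at most
$$\epsilon_0^{K/8}\prod_J\big(1+\epsilon_0^{|J|/2}\big)\le\exp\Big(-2K+\frac{2K\sqrt{\epsilon_0}}{1-\sqrt{\epsilon_0}}\Big)\le e^{-K}.\qquad∎$$

### 4.3 Exchanging two futures

*Proof of Theorem 1.* Let $K=\lfloor n/N\rfloor$. Take two copies $(W,U)$ and $(W',U')$ that are conditionally independent given their common output $Y_1^n$. Let $\tau$ be the first block in $[1,K]$ that regenerates in both, with $\tau=\infty$ if there is none. Each copy separately has the unconditioned law. If $\tau=\infty$, one of them fails in at least half of the blocks, so $P(\tau=\infty)\le2e^{-K}$.

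Condition on $Y_1^n$ and on regeneration of block $k$ in both copies. By Lemma 7, the two left data and the two right data are mutually independent, and the two right data have the same law. The event $\{\tau=k\}$ depends only on the left data. Hence on $\{\tau=k\}$ the triples
$$(W_{\le0},\,Y_{>n},\,Y_1^n)\qquad\text{and}\qquad(W_{\le0},\,Y'_{>n},\,Y_1^n)$$
have the same law. The second triple is the conditionally independent version of the first. Summing over $k$,
$$\beta:=\beta(W_{\le0},Y_{>n}\mid Y_1^n)\le2e^{-K}\le6e^{-n/N}.$$

Since $W_{\le0}$ determines $Y_{\le0}$, we have $\underline H_n\le\bar H\le H_n$. Given $(W_{\le0},Y_1^n)$, couple $V=Y_{n+1}$ optimally with a variable $V'$ drawn from the law of $Y_{n+1}$ given $Y_1^n$ alone. Then $P(V\ne V')\le\beta$. Both variables have $L^2$ norm at most $R$, so $\mathbb E|V-V'|\le2R\sqrt\beta$. Their conditional entropies are $\underline H_n$ and $H_n$. By (3),
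$$H_n-\underline H_n\le H(V'-V)\le3\sqrt{2R}\,\beta^{1/4}\le7\sqrt R\,e^{-n/(4N)} .$$
Any $\xi\ge4N$ completes the proof. ∎

## 5 The spectral characterization

In this section constants may depend on $S$ and $\Delta$. Recall that $S$ is analytic exactly when $\gamma_k$ decays exponentially. It is infinitely differentiable exactly when $\gamma_k$ decays faster than every power, which we call *rapid* decay.

### 5.1 Sufficiency

An analytic $S\ge0$ that is not identically zero has finitely many zeros, all of even order. Thus $S=|p(e^{i\omega})|^2S_+$, with $p$ a real polynomial and $S_+$ positive and analytic. Since $\log S_+$ is analytic, the outer spectral factor of $S_+$ extends analytically beyond the unit disk. Multiplying it by $p$ gives a causal filter with exponentially decaying taps. This filter satisfies (1) for some $L$, and Theorem 1 gives exponential decay of $\delta_n$.

Other spectra are handled by approximation.

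**Lemma 9.** *Let $\tilde S$ be another spectral density, put $d^2=\frac1{2\pi}\int_{-\pi}^{\pi}|S-\tilde S|$, and suppose that $Rd\le1$. At the same step $\Delta$, the two entropy rates differ by at most $6(Rd)^{1/3}$, and for $n\ge1$*
$$\delta_{2n}\le\tilde\delta_n+24(Rd)^{1/3}.$$

*Proof.* Filter one white noise by $\sqrt S$ and by $\sqrt{\tilde S}$. Then $\mathbb E(X_t-\tilde X_t)^2\le d^2$. By (4), the entropies of blocks of length $n$ differ by at most $6n(Rd)^{1/3}$, which gives the first assertion. For the second, use
$$H_{2n}\le\tfrac1n\big(H(Y_1^{2n})-H(Y_1^n)\big),\qquad\tfrac1n\big(H(\tilde Y_1^{2n})-H(\tilde Y_1^n)\big)\le\tilde H_n .\qquad∎$$

Suppose $S$ is infinitely differentiable. Let $\tilde S$ be its Fourier sum of degree $L=\lfloor n^{1/5}\rfloor$, plus the constant $\sum_{|k|>L}|\gamma_k|$. This is a nonnegative trigonometric polynomial, so by the Fejér–Riesz theorem it is the spectrum of a moving average of order $L$. Now $d$ decays rapidly in $n$, and so does $\tilde\delta_n$, by the uniformity in Theorem 1. Hence $\delta_n$ decays rapidly.

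### 5.2 Necessity of smoothness

Assume that $\delta_n$ decays rapidly. We show in three steps that $\gamma_k$ does too. Put $f(x)=\operatorname{sign}Q(x)$ and $c_1=\mathbb E[f(X_0)X_0]>0$. Because $f$ is odd almost everywhere, its Hermite expansion gives
$$f(X_t)=c_1X_t+V_t,\qquad|\mathbb EV_0V_k|\le|\gamma_k|^3,\qquad|\mathbb Ef(X_0)f(X_k)|\ge c_1^2|\gamma_k| . \tag{9}$$

*Step 1: mixing without a rate.* The process $Y$ is a nonconstant factor of an i.i.d. process and has $H(Y_0)<\infty$. By the Rokhlin–Sinai theorem [19], it has $\bar H>0$ and a trivial tail $\sigma$-field. Since $I(Y_{\le0};Y_{>0})=\sum_n\delta_n$ is finite, the law of the future given the past almost surely has a density with respect to its unconditioned law. Reverse martingale convergence for this density gives
$$\beta_g:=\beta(Y_{\le0},Y_{>g})\longrightarrow0\qquad(g\to\infty).$$

*Step 2: a bound on the covariance matrix.* Let $\lambda_n$ be the largest eigenvalue of the covariance of $X_1^n$. We claim that $\lambda_n=O(n^{3/5})$, and may assume that $\lambda_n\to\infty$.

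The squared covariance matrix of size $2n$ has trace at most $2n\lambda_{2n}$. Hence $\sum_{|k|<n}\gamma_k^2\le2\lambda_{2n}\le4\lambda_n$. Since $\gamma_k\to0$, (9) shows that the covariance of $V_1^n$ has norm $o(\lambda_n)$.

Fix $g$. For a unit vector $v\in\mathbb R^{2n}$ put
$$A=\lambda_n^{-1/2}\sum_{t\le n}v_tX_t,\qquad B=\lambda_n^{-1/2}\sum_{t>n+g}v_tX_t .$$
Then $\mathbb EA^2+\mathbb EB^2\le1$, and the omitted $g$ terms have variance $o(1)$ after the same normalization. By (9), $A$ and $B$ are within $o(1)$ in $L^2$ of $\mathbb E[A\mid Y_{\le n}]$ and $\mathbb E[B\mid Y_{>n+g}]$, uniformly in $v$. These conditional expectations have bounded fourth moments, so by Davydov's inequality [20] their covariance is at most $C\sqrt{\beta_g}$. Thus
$$\lambda_{2n}/\lambda_n\le1+C\sqrt{\beta_g}+o(1).$$
For large $g$ the ratio is eventually at most $3/2$. Since $\log_2(3/2)<3/5$, the claim follows.

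*Step 3: a Markov approximation.* For large $k$, let $m=\lfloor k^{1/10}\rfloor$. Let $P_m$ be the stationary Markov law of order $m$ with the same $(m+1)$-dimensional marginals as $Y$. On $T$ consecutive symbols, $D(P\|P_m)\le T\delta_m$, so the two laws are within $\sqrt{T\delta_m}$.

Under $P_m$, the words $B_i=Y_{2mi+1}^{2mi+m}$ form a Markov chain. Its stationary law $\pi$ is the true law of $m$ symbols, and $\beta(B_0,B_1)\le\beta_m+\sqrt{3m\delta_m}\to0$. Call a word *good* if its transition law is within $1/4$ of $\pi$. For large $k$, bad words have probability at most $1/12$.

Put $K=\lfloor k/(2m)\rfloor-1$, and let $\mathcal B$ be the event that at least $K/3$ of $B_0,\dots,B_{K-1}$ are bad. Run two stationary copies of the chain from independent starts, coupling each transition optimally. Whenever both words are good, the copies meet at the next step with probability at least $1/2$. Hence under $P_m$,
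$$\beta(B_0,B_K)\le2^{-K/3}+2P_m(\mathcal B).$$

We bound $\mathcal B$ under the true law. Put $\eta=1/(24mR)$. Let $\mathcal G\subset\mathbb R^m$ be the set of vectors that quantize to a good word and have all margins at least $\eta$, and let $\chi(x)=\min(1,\operatorname{dist}(x,\mathcal G)/\eta)$. Then $\chi=1$ on vectors that quantize to a bad word, and $\mathbb E\chi(X_1^m)\le1/6$ by (2). The sum of $\chi$ over the $K$ words is a $\sqrt K/\eta$-Lipschitz function of $X_1^k$. Gaussian concentration and Step 2 give
$$P(\mathcal B)\le\exp\big(-K\eta^2/(72\lambda_k)\big)\le\exp(-ck^{1/10}).$$
Under $P_m$, the symbol $Y_{k+1}$ depends on $B_0$ only through $B_K$. Combining the estimates,
$$|\mathbb Ef(X_1)f(X_{k+1})|\le C\big(2^{-K/3}+e^{-ck^{1/10}}+\sqrt{k\delta_m}\big).$$
The right side decays rapidly, and by (9) so does $\gamma_k$. This proves part 2 of Theorem 2.

### 5.3 Necessity of analyticity

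Now assume that $\delta_n$ decays exponentially. We already know that $\bar\gamma(x)=\sup_{k\ge x}|\gamma_k|$ decays rapidly. Also $\bar\gamma(1)<1$, since every finite set of samples has a nonsingular covariance. We derive an approximate linear recursion for $\gamma$ whose error is quadratic in $\gamma$.

**Lemma 10.** *To each function $F$ of $Y_{-n}^0$ with $|F|\le1$ one can assign numbers $a_j(F)$, $j\ge0$, linear in $F$ and zero for $j>n$, such that*
$$\mathbb E[FX_{-k}]=\sum_ja_j(F)\gamma_{k-j}\quad(k\in\mathbb Z),\qquad|a_j(F)|\le C(n+1)\sqrt{\mathbb E|F|}. \tag{10}$$
*Moreover, once $k-n$ exceeds a constant,*
$$\big|\mathbb E[Ff(X_{-k})]-c_1\mathbb E[FX_{-k}]\big|\le C(n+1)^2\,\bar\gamma(k-n)^2. \tag{11}$$

*Proof.* Regard $F$ as a function of the unquantized vector $(X_0,X_{-1},\dots,X_{-n})$. For a nonsingular Gaussian vector $Z$ with coordinate densities $p_j$, differentiation across the thresholds gives, as in [12],
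$$\frac{\partial}{\partial\mu_j}\mathbb EF(Z+\mu)=\sum_{\theta\in\Theta}p_j(\theta-\mu_j)\,\mathbb E\big[F^+-F^-\mid Z_j+\mu_j=\theta\big]. \tag{12}$$
Here $F^\pm$ are the values with coordinate $j$ just above and just below $\theta$. Define $a_j(F)$ by (12) with $Z_j=X_{-j}$ and $\mu=0$. The identity in (10) is then Gaussian integration by parts.

Changing the condition $X_{-j}=\theta$ to $X_{-j}=\theta\pm x$ shifts each other coordinate by at most $x$. Those coordinates have conditional variance at least $1-\bar\gamma(1)^2$, so their symbols change with total probability at most $Cnx$. Thus for $0<x<\Delta$,
$$\mathbb E\big[|F^\pm|\mid X_{-j}=\theta\big]\le\mathbb E\big[|F|\mid X_{-j}=\theta\pm x\big]+Cnx .$$
Multiply by $p_j(\theta\pm x)$, sum over $\theta$, and average over $0<x<s$, where $s\le\Delta$. Since $\sum_\theta|p_j(\theta\pm x)-p_j(\theta)|\le Cx$, we obtain
$$|a_j(F)|\le2s^{-1}\mathbb E|F|+C(n+1)s .$$
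The choice $s=\Delta\sqrt{\mathbb E|F|}$ proves (10).

For (11), put $v_j=\gamma_{k-j}$ and $Z_j=X_{-j}-v_jX_{-k}$. Then
$$\Psi(x):=\mathbb E[F\mid X_{-k}=x]=\mathbb EF(Z+xv).$$
When $k-n$ is large, the variances and the pairwise conditional variances of $Z$ are bounded below. Compare (12) at $\mu=xv$ and at $\mu=0$. The weights change by at most $C|x|\bar\gamma(k-n)$ in total. Each conditioned coordinate shifts by at most $C|x|\bar\gamma(k-n)$, so each conditional expectation changes by at most $Cn|x|\bar\gamma(k-n)$. Multiplying by $v_j$ and summing over $j$ gives
$$|\Psi'(x)-\Psi'(0)|\le C(n+1)^2\,\bar\gamma(k-n)^2|x| .$$
The function $f(x)-c_1x$ is orthogonal to affine functions under the standard Gaussian law. Integrating it against $\Psi$ proves (11). ∎

Since $\bar H>0$, some event $\{Y_0\ge y_0\}$ is not determined by $Y_{<0}$. For $0\le n\le\infty$ put
$$F_n=\mathbf 1\{Y_0\ge y_0\}-P(Y_0\ge y_0\mid Y_{-n}^{-1}).$$
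Pinsker's inequality gives $\mathbb E(F_n-F_\infty)^2\le\delta_n/2$. Applying (10) to $F_{n+1}-F_n$ shows that $a_j(F_n)$ converges in $\ell^1$ to an exponentially decaying sequence $a_j$. Hence
$$b_k:=\mathbb E[F_\infty X_{-k}]=\sum_{j\ge0}a_j\gamma_{k-j}\qquad(k\in\mathbb Z).$$
The number $b_0$ is the mean conditional covariance of $X_0$ with the indicator that it exceeds a threshold. By the choice of $y_0$ it is positive, so $a$ is not identically zero.

For $k\ge1$ we have $\mathbb E[F_\infty f(X_{-k})]=0$. Using (11) with $n=\lfloor k/4\rfloor$ gives, for large $k$,
$$|b_k|\le Ce^{-ck}+Ck^2\,\bar\gamma(3k/4)^2. \tag{13}$$

It remains to undo the convolution. Factor
$$\sum_ja_jz^j=p(z)q(z),\qquad p(z)=\prod_{i=1}^d(z-\zeta_i),$$
where $|\zeta_i|\le1$ and $q$ is analytic and zero-free on a disk of radius greater than one. The Taylor coefficients of $1/q$ decay exponentially, and $b$ is bounded. So $p*\gamma=q^{-1}*b$ satisfies
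$$|(p*\gamma)_k|\le Ce^{-ck}+C\sup_{i\ge8k/9}|b_i|\le Ce^{-ck}+Ck^{-d-2}\,\bar\gamma(2k/3)^{3/2}.$$
The last step uses (13) and the rapid decay of $\bar\gamma^{1/2}$.

If $x_k\to0$ and $w_k=x_{k-1}-\zeta x_k$ with $|\zeta|\le1$, then $|x_k|\le\sum_{i>k}|w_i|$. Removing a factor of $p$ therefore costs at most one power of $k$, and
$$\bar\gamma(k)\le Ce^{-ck}+Ck^{-2}\,\bar\gamma(2k/3)^{3/2}.$$
Choose $k_0\ge3$ so that for $k>k_0$ the right side is at most $\frac12e^{-ck/2}+\frac12\bar\gamma(2k/3)^{3/2}$. Since $\bar\gamma(1)<1$, there is $c'\in(0,c/2]$ with $\bar\gamma(k)\le e^{-c'k}$ for $1\le k\le k_0$. Induction extends this bound to all $k\ge1$. Thus $S$ is analytic, and Theorem 2 is proved. ∎

## 6 Computing the rate

We now prove Theorem 3. Choose $n=\lceil\xi\log(56\sqrt R/\varepsilon)\rceil$, so that $0\le H_n-\bar H\le\varepsilon/8$. The constants in Theorem 1 are effective, so $n$ can be computed. It remains to evaluate $H_n$.

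### 6.1 The deterministic algorithm

Here the taps and step are fixed, so $n=O(\log(1/\varepsilon))$, and we may assume that $\varepsilon$ is small. Round each innovation toward zero onto a finite grid of $\varepsilon^{-O(1)}$ points, with root mean square error at most $\varepsilon^6$. Let $\hat Y$ be the resulting output. By (4), the entropies of its blocks of length $n$ and $n+1$ differ from those of $Y$ by $O(n\varepsilon^2)$.

The process $\hat Y$ is a function of a Markov chain with $\varepsilon^{-O(1)}$ states. The forward recursion therefore gives the probability of any such block in $\varepsilon^{-O(1)}$ operations.

Sum $-P(\hat Y=y)\log P(\hat Y=y)$ over the words with $\sum_t|y_t|\le Kn$. There are $e^{O(n)}=\varepsilon^{-O(1)}$ of them. For a large constant $K$, the Gaussian tail bound for $\sum_i|W_i|$ shows that the other words have total probability at most $\varepsilon^2$. The alphabet has size $\varepsilon^{-O(1)}$, so they contribute $O(\varepsilon^2\log^2(1/\varepsilon))$ to the entropy.

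The difference of the sums for lengths $n+1$ and $n$ is thus within $\varepsilon/4$ of $H_n$. The interval of length $\varepsilon$ centered on it contains $\bar H$. This proves part 1.

### 6.2 The randomized algorithm

We use the following case of the sampling theorem of Lovász and Vempala [21]. Suppose we are given a polyhedron in $\mathbb R^d$ with at most $2d$ facets, and a ball of radius $r<1$ about a point $w$ that lies inside it. Then the standard Gaussian restricted to the polyhedron can be sampled to within total variation $\kappa$ at a cost polynomial in $d$, $|w|$, $\log(1/r)$ and $\log(1/\kappa)$.

Clip the last symbol $Y_{n+1}$ to an alphabet of $A=O(R\log(R/\varepsilon))$ values. By (3) and the Gaussian tail bound, this changes $H_n$ by at most $\varepsilon/4$. One trial proceeds as follows.

1. Simulate the $d=n+L+1$ innovations and the output $Y_1^{n+1}$.
2. Draw independent innovation vectors from their law given $Y_1^n$, until the clipped last symbol agrees with the simulated one. Let $\tau$ be the number of draws.
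3. Return $T=\sum_{i=1}^{\tau-1}1/i$.

This is the waiting-time estimator of [22]. If $p$ is the conditional probability of the simulated symbol, then
$$\mathbb E[T\mid p]=\sum_{i\ge1}\frac{(1-p)^i}{i}=-\log p .$$
So $T$ is unbiased for the clipped conditional entropy. Also $\mathbb E\tau=\mathbb E[1/p]\le A$ and $T\le2\sqrt\tau$, so $\mathbb ET^2\le4A$.

Average $J=\lceil CA\varepsilon^{-2}\rceil$ trials, stopping if the total number of draws exceeds $20AJ$. With exact sampling, the inequalities of Chebyshev and Markov give accuracy $\varepsilon$ with probability at least $0.9$.

The simulated innovation vector supplies the ball that the sampler needs. Take $r=1/(80nRJ)$. By (2) and the Gaussian tail bound, with probability at least $0.95$ all $J$ simulated vectors have margins greater than $r$ and squared norm $O(d+\log J)$. Taking $\kappa=1/(400AJ)$ makes the total sampling error at most $0.05$. The algorithm therefore succeeds with probability at least $3/4$. It uses $O(A^2\varepsilon^{-2})$ draws, each of cost polynomial in $L$, $R$ and $\log(1/\varepsilon)$. This proves part 2. ∎

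Log-concave sampling with the elementary bound $\delta_n=O(L/n)$ would already give a randomized algorithm of some polynomial cost. Theorem 1 reduces the block length from order $1/\varepsilon$ to order $\log(1/\varepsilon)$. This is what gives the Monte Carlo rate $\varepsilon^{-2}$ and makes deterministic enumeration polynomial.

## 7 Discussion

Whether finite memory reaches the entropy rate exponentially, or faster than every power, depends only on the regularity of the spectral density. Zeros of the spectrum can lengthen the memory by a factor polynomial in $\sigma/\Delta$, but they do not change the type of convergence. Summing Theorem 1 over block lengths also gives, for every analytic spectrum,
$$H(Y_1^n)=n\bar H+I(Y_{\le0};Y_{>0})+O(e^{-cn}).$$
Spectra that are not those of finite moving averages, including bandlimited ones, reduce to Theorem 3 through Lemma 9, given a nonnegative polynomial approximation in $L^1$.

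Several questions remain. The worst-case decay length lies between $LR/\log R$ and $L^4R^2\log^5(2LR)$, and we have not determined it. For spectra of finite smoothness our arguments lose in the exponent in both directions, so they do not give the exact power of $n$. The absolute constants are large, and the bounds are not intended for choosing block lengths in practice, although $\underline H_n\le\bar H\le H_n$ holds at every $n$. Finally, Theorem 1 concerns the exact conditional law. It gives no guarantee for a particle filter with finitely many particles.

## References

[1] J. Magland, Computing the entropy rate of a quantized stationary Gaussian process, arXiv:2609.18784 (2026).

[2] U. Grenander and M. Rosenblatt, An extension of a theorem of G. Szegő and its application to the study of stochastic processes, *Trans. Amer. Math. Soc.* 76 (1954).

[3] N. H. Bingham, Szegő's theorem and its probabilistic descendants, *Probab. Surveys* 9 (2012).

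[4] B. C. Geiger and T. Koch, On the information dimension of stochastic processes, *IEEE Trans. Inform. Theory* 65 (2019).

[5] D. Marco and D. L. Neuhoff, Entropy of highly correlated quantized data, *IEEE Trans. Inform. Theory* 56 (2010).

[6] R. Tamir, Entropy rate bounds via second-order statistics, arXiv:2203.05237 (2022).

[7] J. J. Birch, Approximations for the entropy for functions of Markov chains, *Ann. Math. Statist.* 33 (1962).

[8] R. Atar and O. Zeitouni, Exponential stability for nonlinear filtering, *Ann. Inst. H. Poincaré Probab. Statist.* 33 (1997).

[9] R. van Handel, The stability of conditional Markov processes and Markov chains in random environments, *Ann. Probab.* 37 (2009).

[10] T. Kaijser, A limit theorem for partially observed Markov chains, *Ann. Probab.* 3 (1975).

[11] N. Whiteley, Dimension-free Wasserstein contraction of nonlinear filters, *Stochastic Process. Appl.* 135 (2021).

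[12] V. I. Piterbarg, *Asymptotic Methods in the Theory of Gaussian Processes and Fields*, Amer. Math. Soc. (1996).

[13] D. Beliaev, S. Muirhead and A. Rivera, A covariance formula for topological events of smooth Gaussian fields, *Ann. Probab.* 48 (2020).

[14] M. Talagrand, Transportation cost for Gaussian and other product measures, *Geom. Funct. Anal.* 6 (1996).

[15] F. Otto and C. Villani, Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality, *J. Funct. Anal.* 173 (2000).

[16] E. Nummelin, A splitting technique for Harris recurrent Markov chains, *Z. Wahrsch. Verw. Gebiete* 43 (1978).

[17] T. Kuczek, The central limit theorem for the right edge of supercritical oriented percolation, *Ann. Probab.* 17 (1989).

[18] J. van den Berg, A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet, *Comm. Math. Phys.* 152 (1993).

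[19] V. A. Rokhlin, Lectures on the entropy theory of measure-preserving transformations, *Russian Math. Surveys* 22 (1967).

[20] Yu. A. Davydov, Convergence of distributions generated by stationary stochastic processes, *Theory Probab. Appl.* 13 (1968).

[21] L. Lovász and S. Vempala, Fast algorithms for logconcave functions: sampling, rounding, integration and optimization, *Proc. 47th IEEE FOCS* (2006).

[22] S. Montgomery-Smith and T. Schürmann, Unbiased estimators for entropy and class number, arXiv:1410.5002 (2014).
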